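\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\HX}{\mathcal H_{\X}}
\newcommand{\HY}{\mathcal H_{\Y}}
\newcommand{\bH}{\mathbf H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corl}{Corollary}

\begin{document}

\begin{center}
{\Large\textbf{An estimator of the Hilbert-Schmidt independence criterion that is uniformly normal at the optimal scale}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} For bounded kernels and any tolerance $\delta$ between $e^{-cn}$ and $1/e$, we construct a randomized estimator of the Hilbert-Schmidt Independence Criterion whose studentized error is within total variation distance $\delta$ of the standard normal law, for every distribution of the data. Its standard error is of order $\sigma/\sqrt n+\sqrt{\log(1/\delta)}/n$, where $\sigma^2$ is the efficient variance, and is equivalent to $\sigma/\sqrt n$ when this term dominates. We prove that neither this order nor the constant in front of $\sigma/\sqrt n$ can be improved. A variant computable in quadratic time has the same standard error and is uniformly asymptotically normal.

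\bigskip
\noindent\textbf{AMS subject classifications:} 62E17, 62E20, 46E22.

\noindent\textbf{Key words:} Uniform normal approximation; Hilbert-Schmidt independence criterion; Degenerate U-statistic; Efficiency; Matching polynomial.

\section{Introduction}

\noindent Kernel methods make it possible to study dependence between curves, or other objects in metric spaces, with the same tools as for vectors. A standard measure for this purpose is the Hilbert-Schmidt Independence Criterion (HSIC) of Gretton et al.\ (2005). Its usual estimators have a normal limit at rate $\sqrt n$ under non-degenerate alternatives, and a non-normal limit at rate $n$ under independence. Manfoumbi Djonguet et al.\ (2022) reweighted the empirical HSIC so that the limit is normal in both cases. Their theorem concerns a fixed distribution and gives no error bound. Moreover, the weights inflate the variance, and they slow the rate under independence from $n$ to $\sqrt n$.

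Normal limits under independence have also been obtained by blocking (Zhang et al.\ (2018)), sample splitting (Shekhar et al.\ (2023)) and martingale studentization (Laumann et al.\ (2026)). These null limits calibrate a test, but do not give a normal pivot for the value of HSIC at all distributions. Incomplete U-statistics admit normal approximations in both degenerate and non-degenerate situations (e.g., Chen and Kato (2019), Sturma et al.\ (2024), Leung (2024), Miglioli and Awan (2025)), with error bounds that are powers of $n$. On the negative side, Bei and Navjeevan (2026) showed that near a degenerate point no estimator is regular at rate $n$ nor, under a condition on the limiting densities, quantile-unbiased.

In this paper we determine how small the standard error of an HSIC estimator can be when the studentized error must be normal up to $\delta$ under every distribution. For instance, the error can be made at most $n^{-10}$ with a standard error that is efficient under non-degenerate alternatives and of order $\sqrt{\log n}/n$ under independence, and the factor $\sqrt{\log n}$ is then unavoidable. We form a nearly unbiased, signed estimate of a normal density centered at HSIC, and we sample from its positive part. This device is taken from Lou et al.\ (2024, 2025), who used it to transform one parametric model into another. In their passage from Laplace to normal observations, the whole variance is multiplied by a factor of order $\log(1/\delta)$. Here the distribution is arbitrary, and the logarithm affects only lower order terms. The main step is a bound on the second derivative of the logarithm of a matching polynomial, which adapts to the degree of degeneracy.

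Section 2 fixes the notation. Section 3 defines the estimator and states the main theorem, and Section 4 gives the matching lower bounds. Section 5 contains the proofs.

\section{HSIC and independence testing}

\noindent Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $Z=(X,Y)$ with distribution $P$ on a product $\X\times\Y$ of metric spaces. Let $K$ and $L$ be kernels on $\X$ and $\Y$, with reproducing kernel Hilbert spaces $\HX$ and $\HY$. The only condition imposed on them is:

\bigskip
\noindent$(\mathscr A_1):$ $K$ and $L$ are measurable and bounded, and $\HX$ and $\HY$ are separable.

\bigskip
\noindent After multiplying $K$ by a constant, we may and do suppose that $4\Vert K\Vert_\infty\Vert L\Vert_\infty\le1$. With $\mu_X=\E K(X,\cdot)$ and $\mu_Y=\E L(Y,\cdot)$, the criterion is
\[
\bH=\bH(P)=\Vert\theta\Vert_{\HS}^2,\qquad \theta=\E\big(L(Y,\cdot)\otimes K(X,\cdot)\big)-\mu_Y\otimes\mu_X .
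\]
It vanishes under the hypothesis $\mathscr H_0$ that $X$ and $Y$ are independent. The converse holds for universal kernels on compact spaces (Gretton et al.\ (2005)), but we do not need it.

The operators $\Theta_{ij}=\frac12\big(L(Y_i,\cdot)-L(Y_j,\cdot)\big)\otimes\big(K(X_i,\cdot)-K(X_j,\cdot)\big)$, $i\ne j$, have mean $\theta$ and Hilbert-Schmidt norm at most $1$. Hence $\bH=\E h(Z_1,\dots,Z_m)$, where $m=4$ and
\[
h(Z_1,\dots,Z_4)=\tfrac13\big(\langle\Theta_{12},\Theta_{34}\rangle_{\HS}+\langle\Theta_{13},\Theta_{24}\rangle_{\HS}+\langle\Theta_{14},\Theta_{23}\rangle_{\HS}\big)
\]
is symmetric with $|h|\le1$. Put
\[
h_1(z)=\E h(z,Z_2,\dots,Z_m),\qquad \psi=m(h_1-\bH),\qquad \sigma^2=\sigma^2(P)=\E\psi(Z)^2 .
\]
Since $h_1(Z_1)=\langle\E(\Theta_{12}\mid Z_1),\theta\rangle_{\HS}$, we have
\begin{equation}\label{sig}
\psi(x,y)=2\big\langle(L(y,\cdot)-\mu_Y)\otimes(K(x,\cdot)-\mu_X)-\theta,\theta\big\rangle_{\HS},\qquad \sigma\le4\sqrt{\bH}.
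\end{equation}
In the notation of Manfoumbi Djonguet et al.\ (2022), $\psi=2(\mathcal U-\mathcal V)$. Their Theorem 1 thus states that their estimator satisfies $\sqrt n(\widehat\bH_{n,\gamma}-\bH)\stackrel{\mathscr D}{\to}\mathcal N(0,\sigma_\gamma^2)$ with
\begin{equation}\label{old}
\sigma_\gamma^2=\sigma^2+4\big(w^2(\gamma)-1\big)\,Var\big(\mu_X(X)\mu_Y(Y)\big),\qquad w^2(\gamma)>1 .
\end{equation}

\section{Estimation of HSIC and uniform normality}

\noindent The letters $c,C$ denote positive constants that depend only on $m$, and so are absolute for HSIC. They may change from line to line. The estimator involves two fixed constants of this kind, a small one $c_0\le1$ and a large one $A\ge m$, which are chosen in Section 5. The tolerance $\delta$ is subject to:

\bigskip
\noindent$(\mathscr A_2):$ $0<\delta\le1/e$ and $\varepsilon:=A\sqrt{\log(1/\delta)/n}\le1/16$.

\bigskip
\noindent For a set $e$ of $m$ indices, write $h(Z_e)$ for the value of $h$ at $(Z_i)_{i\in e}$. For $k\ge m$, let $U_k$ be the average of $h(Z_e)$ over $e\subset\{1,\dots,k\}$, and $U_{k,i}$ the average over those $e$ that contain $i$. Following Sen (1960), put
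\[
\widehat\sigma_k(a)=m\Big(\frac1k\sum_{i=1}^k(U_{k,i}-a)^2\Big)^{1/2},\qquad\widehat\sigma_k=\widehat\sigma_k(U_k).
\]

\noindent\textit{Step 1: the standard error.} For $\eta$ in the grid $\mathcal G=\{2^{-j}:j\ge2,\ 4^{-j}\ge\varepsilon\}$, let $k_\eta=\lceil\eta n\rceil$ and $v_\eta=\widehat\sigma_{k_\eta}+4\varepsilon/\eta$. Select the smallest $\eta\in\mathcal G$ such that $\eta^2v_\eta\ge\varepsilon$; the value $1/4$ always qualifies. Set $k=k_\eta$, $v=v_\eta$, $a=U_k$, $\lambda=(1-3\eta)n$ and
\begin{equation}\label{sR}
s=(1+\eta)v/\sqrt\lambda,\qquad R=c_0\eta v\sqrt\lambda .
\end{equation}
The standard error is $\widehat S_n=s$.

\medskip
\noindent\textit{Step 2: a polynomial.} Draw $N$ from the Poisson law with mean $\lambda$. If $N>n-k$, return $a$ as the estimate. Otherwise let $V=\{k+1,\dots,k+N\}$, and give each subset $e\subset V$ of size $m$ the weight $w_e=m!\,\lambda^{-m}(h(Z_e)-a)$. Define
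\begin{equation}\label{M}
M(u)=\sum_{\mathcal M}\prod_{e\in\mathcal M}(uw_e),\qquad D=\sum_ew_e,\qquad d_i=\sum_{e\ni i}w_e,
\end{equation}
where $\mathcal M$ runs over all collections of pairwise disjoint such subsets, the empty collection contributing $1$. We write $\Vert d\Vert^2=\sum_{i\in V}d_i^2$.

\medskip
\noindent\textit{Step 3: the estimate.} Consider the real function and the interval
\begin{equation}\label{q}
q(y)=\frac1{2\pi}\int_{-R}^Re^{-\ii ty-t^2/2}M(\ii t/s)\,dt,\qquad I=[D/s-R,\,D/s+R].
\end{equation}
Draw $W$ from the density proportional to $q_+\mathbf 1_I$, where $q_+=\max(q,0)$, or uniformly on $I$ if $q_+$ vanishes there. Return $\widehat\bH_n=a+sW$.

\medskip
\noindent Denoting by $\mathscr L$ the law of a random variable and by $\dTV$ the total variation distance, we have:

\begin{thm}\label{main}
Under $(\mathscr A_1)$ and $(\mathscr A_2)$, every distribution $P$ satisfies
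\begin{equation}\label{tv}
\dTV\bigg(\mathscr L\Big(\frac{\widehat\bH_n-\bH}{\widehat S_n},\,\widehat S_n\Big),\ \mathcal N(0,1)\times\mathscr L(\widehat S_n)\bigg)\le\delta
\end{equation}
and, with probability at least $1-\delta$,
\begin{equation}\label{width}
\sigma\le\sqrt n\,\widehat S_n\le\sigma+C\big(\sqrt{\sigma\varepsilon}+\varepsilon\big).
\end{equation}
\end{thm}

\noindent In particular, $\widehat S_n\le C(\sigma/\sqrt n+\sqrt{\log(1/\delta)}/n)$ on this event. No non-degeneracy is assumed, and $P$ may depend on $n$. The proof uses only that $h$ is symmetric, of degree $m\ge2$, and bounded by $1$, so the theorem holds for the mean of any such kernel. Randomization cannot be avoided: if $P$ is a point mass, a non-randomized statistic is constant. Slutsky's lemma and (\ref{sig}) give the following consequence.

\begin{corl}
Assume $(\mathscr A_1)$, and let $\delta=\delta_n\to0$ with $\log(1/\delta_n)=o(n)$. If $\sigma>0$, then $n\widehat S_n^2\to\sigma^2$ in probability and $\sqrt n(\widehat\bH_n-\bH)\stackrel{\mathscr D}{\to}\mathcal N(0,\sigma^2)$. Under $\mathscr H_0$, $\widehat\bH_n/\widehat S_n\stackrel{\mathscr D}{\to}\mathcal N(0,1)$ and $\widehat S_n=O_p(\sqrt{\log(1/\delta_n)}/n)$.
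\end{corl}

\noindent The second term of (\ref{old}) has therefore disappeared, and the rate under $\mathscr H_0$ is as close to $n$ as one wishes.

We do not claim that $M$ can be evaluated in polynomial time, and we have not worked out numerical values of $A$ and $c_0$. If a slower decay of the error is acceptable, $M$ can be dispensed with. Replace Step 3 by
\[
\widetilde\bH_n=a+D+\big(s^2-\Vert d\Vert^2\big)_+^{1/2}\,G,
\]
where $G$ is an independent standard normal variable.

\begin{prop}\label{fast}
Under $(\mathscr A_1)$ and $(\mathscr A_2)$, the pair $(\widetilde\bH_n,\widehat S_n)$ can be computed in $O(n^2)$ operations. For every $P$, it satisfies (\ref{tv}) with $C(\log(1/\delta))^{-1/3}$ on the right-hand side.
\end{prop}

\noindent Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. By Theorem \ref{main}, the coverage of the interval $\widehat\bH_n\pm z_{\alpha/2}\widehat S_n$ differs from $1-\alpha$ by at most $\delta$, for all $P$ and $\alpha$. The test that rejects $\mathscr H_0$ when $\widehat\bH_n>z_\alpha\widehat S_n$ has size within $\delta$ of $\alpha$. By (\ref{sig}) and (\ref{width}), its power is at least
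\[
\Phi\bigg(\frac{c\,n\bH}{\sqrt{n\bH}+\sqrt{\log(1/\delta)}}-z_\alpha\bigg)-2\delta .
\]

\section{Optimality}

\noindent Let $(T,S)$, with $S>0$, be any pair of possibly randomized statistics of $Z_1,\dots,Z_n$. We measure its departure from normality by the Kolmogorov distance, which is at most the total variation distance:
\[
\Delta_P(T,S)=\sup_{z\in\mathbb R}\Big|\PP_P\Big(\frac{T-\bH(P)}{S}\le z\Big)-\Phi(z)\Big|.
\]
Let $P_0$ be any product distribution under which neither $K(X,\cdot)$ nor $L(Y,\cdot)$ is almost surely constant. Choose $f$ and $g$, bounded by $1$ and centered under $P_0$, with
\[
\rho:=\big\Vert\E f(X)K(X,\cdot)\big\Vert_{\HX}^2\,\big\Vert\E g(Y)L(Y,\cdot)\big\Vert_{\HY}^2>0 .
\]
It suffices to center and rescale elements of $\HX$ and $\HY$ that have positive variance. For $0\le t\le1$, the distribution $dP_t=(1+tf(x)g(y))\,dP_0$ has the same marginals as $P_0$, so that $\bH(P_t)=\rho t^2$. In particular $\rho\le1$.

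\begin{thm}\label{lower}
Assume $(\mathscr A_1)$.

\noindent(i) Let $e^{-n}\le\delta\le1/30$, and suppose that $\Delta_{P_t}(T,S)\le\delta$ for all $t\in[0,1/2]$. Then, for every $t\in[0,1/4]$,
\[
\PP_{P_t}\bigg(S>\frac{\rho}{100}\Big(\frac{\sigma(P_t)}{\sqrt n}+\frac{\sqrt{\log(1/\delta)}}{n}\Big)\bigg)>\frac12 .
\]
\noindent(ii) Suppose that $\sup_Q\Delta_Q(T_n,S_n)\to0$. If $\PP_P(\sqrt n\,S_n\le s_0)\to1$ for some $P$ and $s_0>0$, then $s_0\ge\sigma(P)$.
\end{thm}

\noindent By (i), the order in (\ref{width}) is optimal at every non-trivial null distribution, and along a whole path joining it to fixed alternatives. In particular, no pair with $S=O_p(1/n)$ under $P_0$ is uniformly asymptotically normal. This is a quantitative counterpart, for studentized statistics, of the result of Bei and Navjeevan (2026). It does not restrict statistics that need to be normal only under $\mathscr H_0$. Part (ii) is the classical efficiency bound (see van der Vaart (1998)) in the form needed here. It shows that the leading term of (\ref{width}) is sharp.

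\section{Proofs}

\subsection{Technical lemmas}

\begin{lem}\label{conc}
For $k\ge m$, let $\xi_k=m|U_k-\bH|+|\widehat\sigma_k(\bH)-\sigma|$. Then $\PP(\xi_k>t)\le2e^{-ckt^2}$ for all $t\ge0$. Moreover, $|\widehat\sigma_k-\sigma|\le\xi_k$, and $\widehat\sigma_k(a)\le\sigma+m|a-\bH|+\xi_k$ for all $a$.
\end{lem}

\noindent\textit{Proof.} The last two claims hold because $a\mapsto\widehat\sigma_k(a)$ is $m$-Lipschitz. A tail bound $2e^{-ckt^2}$ is equivalent to the bound $C\sqrt{p/k}$ on all $L^p$ norms, $p\ge2$, so it is stable under sums. By Hoeffding (1963), a U-statistic of degree $j$ in $k$ observations, with kernel bounded by $1$, deviates from its mean by more than $t$ with probability at most $2\exp(-\lfloor k/j\rfloor t^2/2)$. This handles $U_k-\bH$ and, conditionally on $Z_i$, also $U_{k,i}-h_1(Z_i)$.

Let $\overline\sigma^2=k^{-1}\sum_{i\le k}\psi(Z_i)^2$. The triangle inequality and Jensen's inequality give
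\[
\E|\widehat\sigma_k(\bH)-\overline\sigma|^p\le m^p\,\E|U_{k,1}-h_1(Z_1)|^p\le\big(C\sqrt{p/k}\big)^p .
\]
Finally, $\psi^2\le C$ and $Var(\psi^2)\le C\sigma^2$. By Bernstein's inequality, $|\overline\sigma^2-\sigma^2|\le C(\sigma\sqrt{x/k}+x/k)$ with probability at least $1-2e^{-x}$. Use $|\overline\sigma-\sigma|\le|\overline\sigma^2-\sigma^2|/\sigma$ if $\sigma^2>x/k$, and $|\overline\sigma-\sigma|\le|\overline\sigma^2-\sigma^2|^{1/2}$ otherwise. In both cases $|\overline\sigma-\sigma|\le C\sqrt{x/k}$. \hfill$\square$

\bigskip
\noindent The next lemma is deterministic. The absence of zeros follows from a classical induction (Heilmann and Lieb (1972), Dobrushin (1996)). What we need in addition is (\ref{second}), which retains the cancellations within each $d_i$.

\begin{lem}\label{match}
Let $\lambda\ge1$ and $|V|\le2\lambda$, and let the $w_e$ be real numbers with $|w_e|\le2\,m!\,\lambda^{-m}$. There is $c_*>0$, depending only on $m$, such that the polynomial $M$ in (\ref{M}) has no zero in the disc $|u|\le c_*\lambda$. On this disc, the branch $\Lambda=\log M$ with $\Lambda(0)=0$ satisfies
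\begin{equation}\label{second}
\big|\Lambda''(u)+\Vert d\Vert^2\big|\le C\big(|u|\,\Vert d\Vert^2/\lambda+\lambda^{-2}\big).
\end{equation}
\end{lem}

\noindent\textit{Proof.} Counting subsets gives, for $i\ne j$,
\begin{equation}\label{count}
\sum_e|w_e|\le C,\qquad\sum_{e\ni i}|w_e|\le C\lambda^{-1},\qquad\sum_{e\ni i,j}|w_e|\le C\lambda^{-2}.
\end{equation}
Let $|u|\le2c_*\lambda$, with $c_*$ small. For $J\subset V$, let $M_J$ be the polynomial formed with the subsets of $J$ only. For $i\in J$,
\begin{equation}\label{rec}
M_J=M_{J\setminus i}+u\sum_{e:\,i\in e\subset J}w_eM_{J\setminus e}.
\end{equation}

First, we show by induction on $|J|$ that $M_J\ne0$ and that $r_{J,i}:=M_{J\setminus i}/M_J$ has modulus at most $2$. We have $M_\emptyset=1$. For $e$ as in (\ref{rec}), $M_{J\setminus e}/M_{J\setminus i}$ is a product of $m-1$ ratios $r_{J',l}$ with $|J'|<|J|$, so its modulus is at most $2^{m-1}$. Hence $|M_J/M_{J\setminus i}-1|\le C|u|/\lambda\le1/2$, which completes the induction.

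Secondly, let $\beta$ be the maximum of $|r_{J,i}-r_{J\setminus j,i}|$ over all $J$ and distinct $i,j\in J$. Express $1/r_{J,i}$ and $1/r_{J\setminus j,i}$ by (\ref{rec}) and subtract. The sets $e$ that contain both $i$ and $j$ contribute at most $C|u|\lambda^{-2}$. For any other $e$, deleting $j$ changes each of the $m-1$ ratios above by at most $\beta$. Since all ratios are bounded by $2$, we obtain $\beta\le C|u|(\lambda^{-2}+\lambda^{-1}\beta)$, and so $\beta\le C|u|\lambda^{-2}$ if $c_*$ is small. Write $r_i=r_{V,i}$. Deleting the elements of $e$ one at a time then gives
\begin{equation}\label{fact}
\Big|\frac{M_{V\setminus e}}{M_V}-\prod_{i\in e}r_i\Big|\le C|u|\lambda^{-2}.
\end{equation}

Thirdly, let $F(z)=\sum_ew_e\prod_{i\in e}z_i$ for $z\in\mathbb C^V$, and put $B=\Vert d\Vert^2+\lambda^{-2}$. At $\mathbf 1=(1,\dots,1)$ we have $F(\mathbf 1)=D$ and $\nabla F(\mathbf 1)=d$. On the convex set $\max_i|z_i|\le2$, the entries of the Hessian of $F$ are bounded by $C\lambda^{-2}$, so its operator norm is at most $C/\lambda$. Dividing (\ref{rec}), with $J=V$, by $M_V$ and using (\ref{count}) and (\ref{fact}), we get
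\[
|1-r_i-ur_i\,\partial_iF(r)|\le C|u|^2\lambda^{-3}\le C|u|\lambda^{-2}.
\]
In Euclidean norm this gives
\[
\Vert r-\mathbf 1\Vert\le2|u|\big(\Vert d\Vert+C\lambda^{-1}\Vert r-\mathbf 1\Vert\big)+C|u|\lambda^{-3/2},
\]
whence $\Vert r-\mathbf 1\Vert\le C|u|\sqrt B$ if $c_*$ is small. Therefore
\[
|F(r)-D|\le\Vert d\Vert\,\Vert r-\mathbf 1\Vert+C\lambda^{-1}\Vert r-\mathbf 1\Vert^2\le C|u|B .
\]
Since $M'=\sum_ew_eM_{V\setminus e}$, (\ref{fact}) also gives $|\Lambda'(u)-F(r)|\le C|u|\lambda^{-2}$. Thus $|\Lambda'(u)-D|\le C|u|B$ for $|u|\le2c_*\lambda$. Cauchy's estimate yields $|\Lambda'''|\le CB/\lambda$ for $|u|\le c_*\lambda$.

It remains to evaluate $\Lambda''(0)$. With sums over ordered pairs,
\[
\Lambda''(0)=M''(0)-D^2=-\sum_{e\cap e'\ne\emptyset}w_ew_{e'},\qquad\Vert d\Vert^2=\sum_{e,e'}|e\cap e'|\,w_ew_{e'}.
\]
Only pairs with $|e\cap e'|\ge2$ contribute to $\Lambda''(0)+\Vert d\Vert^2$, so this quantity has modulus at most $C\lambda^{-2}$ by (\ref{count}). Together with the bound on $\Lambda'''$, this proves (\ref{second}). \hfill$\square$

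\bigskip
\noindent The following lemma shows that taking a positive part costs very little. Its proof moves the contour to a saddle point, as in Daniels (1954).

\begin{lem}\label{saddle}
Let $R\ge1$ and $0<\tau\le1$. Let $\Psi$ be holomorphic near the disc $|z|\le2R$ and real on the real axis, with $\Psi(0)=0$ and $|\Psi''-\tau^2|\le\tau^2/10$ on the disc. Put
\[
q(y)=\frac1{2\pi}\int_{-R}^Re^{\Psi(\ii t)-\ii ty}\,dt,\qquad I=[\Psi'(0)-R,\,\Psi'(0)+R],
\]
and let $p$ be the density obtained from $q$ and $I$ as in Step 3. Then $p(y)\ge q(y)-2R^3e^{-\tau^2R^2/12}$ for all $y\in\mathbb R$.
\end{lem}

\noindent\textit{Proof.} Subtracting $z\Psi'(0)$ from $\Psi$ translates $q$, so we may suppose that $\Psi'(0)=0$. Put $\kappa=e^{-\tau^2R^2/12}$ and $y_*=\Psi'(R/2)$. Taylor's formula gives $0.45\,\tau^2R\le y_*<R$ and
\begin{equation}\label{re}
\mathrm{Re}\,\Psi(x+\ii t)\le\tau^2(0.55\,x^2-0.45\,t^2).
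\end{equation}
In particular $|q|\le R/\pi$. Let $\Gamma_x$ be the polygonal path through $-\ii R$, $x-\ii R$, $x+\ii R$, $\ii R$. By Cauchy's theorem, $q(y)=(2\pi\ii)^{-1}\int_{\Gamma_x}e^{\Psi(z)-zy}dz$ for $|x|\le R/2$. If $x,y\ge0$, then (\ref{re}) bounds the modulus of the integrand by $\kappa$ on the horizontal sides.

If $y\ge y_*$, take $x=R/2$. On the vertical side, the real part of the exponent is at most $(0.1375-0.225)\tau^2R^2$, so the integrand is bounded by $\kappa$ there too. Hence $|q(y)|\le R\kappa$.

If $0\le y\le y_*$, take $x\in[0,R/2]$ with $\Psi'(x)=y$. On the vertical side, the exponent is the real number $\Psi(x)-xy$ plus $-\tau^2t^2/2+b(t)$, where $|b(t)|\le\tau^2t^2/20$. Since $\mathrm{Re}\,e^b\ge2-e^{|b|}$,
\begin{align*}
\mathrm{Re}\int_{-R}^Re^{-\tau^2t^2/2+b(t)}dt&\ge2\int_{-R}^Re^{-\tau^2t^2/2}dt-\int_{-R}^Re^{-0.9\,\tau^2t^2/2}dt\\
&\ge\big(2-0.9^{-1/2}\big)\int_{-R}^Re^{-\tau^2t^2/2}dt>0 .
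\end{align*}
Hence $q(y)\ge-R\kappa$. Negative $y$ are treated by applying this to $\Psi(-z)$. Thus $q\ge-R\kappa$ everywhere, and $|q|\le R\kappa$ outside $I$, which proves the claim outside $I$.

Next, integrating in $y$ and moving one term across its pole at $0$,
\begin{align*}
\int_Iq&=\frac1{2\pi\ii}\int_{\Gamma_{R/2}}e^{\Psi(z)}\,\frac{e^{zR}-e^{-zR}}z\,dz\\
&=1+\frac1{2\pi\ii}\int_{\Gamma_{-R/2}}\frac{e^{\Psi(z)+zR}}z\,dz-\frac1{2\pi\ii}\int_{\Gamma_{R/2}}\frac{e^{\Psi(z)-zR}}z\,dz .
\end{align*}
Both paths have length $3R$. On them $|z|\ge R/2$, and the numerators are bounded by $\kappa$, as shown above. So $\int_Iq\le1+2\kappa$, and $\int_Iq_+\le1+4R^2\kappa$. It follows that $p\ge q_+(1-4R^2\kappa)\ge q-2R^3\kappa$ on $I$; this is also true if $q_+$ vanishes on $I$. \hfill$\square$

\bigskip
\noindent We can now analyze Steps 2 and 3 when the output of Step 1 is fixed and the supply of observations is unlimited.

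\begin{lem}\label{core}
The constant $c_0$ can be chosen so that the following holds. Let $\lambda\ge1$, $|a|\le1$, $0<\eta\le1$ and $v>0$ be non-random, put $\omega=\eta v\sqrt\lambda$, and suppose that
\[
v\ge\sigma+m|a-\bH|,\qquad\eta v\le m,\qquad c_0\eta\omega\ge1 .
\]
Let $W$ be obtained as in (\ref{sR})--(\ref{q}) from $N$ independent observations with law $P$, where $N$ is an independent Poisson variable with mean $\lambda$. Then, with $y_0=(\bH-a)/s$,
\[
\dTV\big(\mathscr L(W),\mathcal N(y_0,1)\big)\le Ce^{-c\eta\omega^2}.
\]
\end{lem}

\noindent\textit{Proof.} Whenever we require $c_0$ to be small, the constants involved in that requirement do not depend on $c_0$. We take $c_0<c_*/2$, and note that
\begin{equation}\label{rel}
1\le R=c_0\omega\le\eta\omega^2,\qquad R/s\le c_0\eta\lambda,\qquad\lambda s\ge v\sqrt\lambda=\omega/\eta\ge1,\qquad\omega^2\le m^2\lambda .
\end{equation}

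\noindent\textit{The mean of $q$.} Write $(N)_j=N(N-1)\cdots(N-j+1)$. There are $(N)_{mj}/(j!\,m!^j)$ collections of $j$ disjoint subsets of size $m$. Disjoint subsets have independent weights, and $\E(N)_{mj}=\lambda^{mj}$. Hence $\E M(u)=e^{u(\bH-a)}$, all series being absolutely convergent. With $\phi$ the standard normal density, Fourier inversion gives
\begin{equation}\label{mean}
|\E q(y)-\phi(y-y_0)|\le\frac1{2\pi}\int_{|t|>R}e^{-t^2/2}dt\le e^{-R^2/2}.
\end{equation}

\noindent\textit{A good event.} Put
\[
\zeta=\big(\sqrt\lambda\,\Vert d\Vert-v\big)_+\mathbf 1_{\{N\le2\lambda\}},\qquad\mathcal E=\{N\le2\lambda,\ \zeta\le\eta v/2\}.
\]
If $N<m$, then $d=0$. Otherwise, numbering the observations from $1$ to $N$,
\begin{equation}\label{dD}
D=(N)_m\lambda^{-m}(U_N-a),\qquad d_i=m(N-1)_{m-1}\lambda^{-m}(U_{N,i}-a),
\end{equation}
so that $\sqrt\lambda\Vert d\Vert\le(N/\lambda)^{m-1/2}\,\widehat\sigma_N(a)$. Since $\sigma+m|a-\bH|\le\min(v,3m)$, Lemma \ref{conc} shows that, for $m\le N\le2\lambda$,
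\[
\zeta\le C(N/\lambda-1)_++C\sqrt{N/\lambda}\;\xi_N .
\]
Apply Lemma \ref{conc} conditionally on $N$, together with the Chernoff bound
\begin{equation}\label{poi}
\PP\big(N\ge(1+t)\lambda\big)\le e^{-\lambda t^2/3},\qquad0\le t\le1 .
\end{equation}
This gives $\PP(\zeta>t)\le Ce^{-c\lambda t^2}$ for all $t\ge0$. Hence $\E e^{c_1\lambda\zeta^2}\le C$ for some $c_1>0$ that depends only on $m$.

\medskip
\noindent\textit{Outside $\mathcal E$.} Let $u=\ii t/s$ with $t\in[-R,R]$. On $\{\zeta>\eta v/2\}$ we have $N\le2\lambda$, so Lemma \ref{match} applies. As $\Lambda'(0)$ is real, (\ref{second}) and (\ref{rel}) give
\[
\log|M(u)|\le C|u|^2\big(\Vert d\Vert^2+\lambda^{-2}\big)\le Cc_0^2\eta^2\lambda\big((v+\zeta)^2+v^2\big)\le Cc_0^2\lambda\zeta^2 .
\]
For small $c_0$ this is at most $c_1\lambda\zeta^2/2$. Therefore $\E\big(|M(u)|\mathbf 1_{\{\zeta>\eta v/2\}}\big)\le Ce^{-c_1\omega^2/8}$.

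On $\{N>2\lambda\}$ we use the crude bound $|M(u)|\le\sum_j(2|u|)^j(N)_{mj}/(j!\,\lambda^{mj})$. Since $\E\big(2^N(N)_j\big)=(2\lambda)^je^\lambda$, we obtain, for small $c_0$,
\[
\E\big(|M(u)|\mathbf 1_{\{N>2\lambda\}}\big)\le\E\big(2^{N-2\lambda}|M(u)|\big)\le e^{(1-2\log2)\lambda+2^{m+1}|u|}\le e^{-\lambda/3}.
\]
Integrate these two bounds over $t$, and use (\ref{rel}) and (\ref{mean}). For all $y$,
\begin{equation}\label{good}
\E\big(q(y)\mathbf 1_{\mathcal E}\big)\ge\phi(y-y_0)-Ce^{-c\omega^2}.
\end{equation}

\noindent\textit{On $\mathcal E$.} Put $\Psi(z)=z^2/2+\Lambda(z/s)$ and $\tau^2=1-\Vert d\Vert^2/s^2$. Then $\Psi'(0)=D/s$. Since $\Vert d\Vert/s\le(1+\eta/2)/(1+\eta)$, we have $\eta/4\le\tau^2\le1$. By (\ref{second}) and (\ref{rel}), for $|z|\le2R$ and small $c_0$,
\begin{equation}\label{psi}
|\Psi''(z)-\tau^2|\le C(|z|+1)\,\eta/\omega\le3Cc_0\eta\le\tau^2/10 .
\end{equation}
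By Lemma \ref{saddle}, the conditional density of $W$ is at least $q-2R^3e^{-\eta R^2/48}$ on $\mathcal E$.

\medskip
\noindent\textit{Conclusion.} Fix $c_0$. By (\ref{good}) and $R\le\eta\omega^2$, the density of $W$ is at least $\phi(y-y_0)-\beta$, with $\beta=Ce^{-c\eta\omega^2}$. Any probability measure that dominates $(\phi(y-y_0)-\beta)_+\,dy$ is at total variation distance at most
\begin{equation}\label{minor}
\int\min(\phi,\beta)\le\beta^{2/3}\int\phi^{1/3}\le C\beta^{2/3}
\end{equation}
from $\mathcal N(y_0,1)$. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}

\noindent Recall that $n\varepsilon^2=A^2\log(1/\delta)$. Every $\eta\in\mathcal G$ satisfies $\eta n\ge n\varepsilon^2\ge m$, so $m\le k_\eta\le2\eta n$. Let $\mathcal B$ be the event that $\xi_{k_\eta}\le\varepsilon/\eta$ for all $\eta\in\mathcal G$. By Lemma \ref{conc}, for large $A$,
\[
\PP(\mathcal B^c)\le2\sum_{j\ge2}e^{-c2^jn\varepsilon^2}\le\delta/3 .
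\]
On $\mathcal B$, the same lemma gives
\begin{equation}\label{v}
\sigma+m|U_{k_\eta}-\bH|\le v_\eta\le\sigma+5\varepsilon/\eta\qquad\text{for all }\eta\in\mathcal G .
\end{equation}
From now on, $\eta$ denotes the selected value.

We first prove (\ref{tv}). Extend the sample to an infinite i.i.d.\ sequence. The grid is examined in increasing order, so $k$ is a stopping time. Conditionally on the $\sigma$-field $\mathcal F$ generated by $\eta,Z_1,\dots,Z_k$, the later observations are thus i.i.d.\ with law $P$. We have $n-k\ge(1+\eta)\lambda$, $\lambda\ge n/4$ and $\eta^2\ge\varepsilon$. Hence (\ref{poi}) gives
\[
\PP(N>n-k)\le e^{-n\varepsilon/12}\le e^{-n\varepsilon^2}\le\delta/3 .
\]
At a cost of $\delta/3$ in total variation, we may therefore carry out Steps 2 and 3 on the infinite sequence, whatever the value of $N$.

Since $\widehat\sigma_k\le m$, we have $\eta v\le m/4+4\varepsilon\le m$. The selection rule gives
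\begin{equation}\label{eo}
\eta\omega=\eta^2v\sqrt\lambda\ge\varepsilon\sqrt n/2=(A/2)\sqrt{\log(1/\delta)},
\end{equation}
which is at least $1/c_0$ for large $A$. The remaining condition of Lemma \ref{core}, $v\ge\sigma+m|a-\bH|$, defines an event of $\mathcal F$ that contains $\mathcal B$. On this event, the conditional law of $(\widehat\bH_n-\bH)/\widehat S_n=W-y_0$ is within
\[
Ce^{-c\eta\omega^2}\le Ce^{-c(\eta\omega)^2}\le C\delta^{cA^2/4}\le\delta/3
\]
of $\mathcal N(0,1)$, for large $A$. We now fix $A$. As $\widehat S_n$ is $\mathcal F$-measurable, adding the three errors proves (\ref{tv}).

We next show that (\ref{width}) holds on $\mathcal B$. We have $\sqrt n\,\widehat S_n=(1+\eta)(1-3\eta)^{-1/2}v$ with $\eta\le1/4$, so (\ref{v}) gives
\[
\sigma\le\sqrt n\,\widehat S_n\le\sigma+C\eta\sigma+C\varepsilon/\eta .
\]
If $\eta/2\in\mathcal G$, this value was not selected, and so $\eta^2\sigma/4\le(\eta/2)^2v_{\eta/2}<\varepsilon$. Otherwise $\eta^2<4\varepsilon$, while $\sigma\le m$. In both cases $\eta\sigma\le C\sqrt{\sigma\varepsilon}$. Moreover, $\varepsilon\le\eta^2v\le\eta^2\sigma+5\eta\varepsilon$, so either $\eta\ge1/10$ or $\eta^2\sigma\ge\varepsilon/2$. Hence $\varepsilon/\eta\le10\varepsilon+\sqrt{2\sigma\varepsilon}$, and (\ref{width}) follows. \hfill$\square$

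\subsection{Proof of Proposition \ref{fast}}

\noindent Consider the setting of Lemma \ref{core}. On $\mathcal E$, the conditional density $\widetilde p$ of $(\widetilde\bH_n-a)/s$ is that of $\mathcal N(D/s,\tau^2)$. For $|t|\le R$, write $\Psi(\ii t)=\ii tD/s-\tau^2t^2/2+b(t)$. By (\ref{psi}), $|b(t)|$ is bounded both by $\tau^2t^2/20$ and by $Ct^2(|t|+1)\eta/\omega$. Fourier inversion, the inequality $|e^b-1|\le|b|e^{|b|}$ and $\tau^2\ge\eta/4$ give
\[
|\widetilde p(y)-q(y)|\le\frac{C\eta}{\omega}\int_{\mathbb R}t^2(|t|+1)e^{-0.45\,\tau^2t^2}dt+\int_{|t|>R}e^{-\tau^2t^2/2}dt\le\frac C{\eta\omega}.
\]
By (\ref{good}) and (\ref{minor}), the law of $(\widetilde\bH_n-a)/s$ is within $C(\eta\omega)^{-2/3}$ of $\mathcal N(y_0,1)$. Using this in place of Lemma \ref{core} in Section 5.2, we obtain from (\ref{eo}) a total error of at most $2\delta/3+C(\log(1/\delta))^{-1/3}$, in which the first term can be absorbed by the second.

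For the cost, let $K_{ij}$ and $L_{ij}$ be the entries of the Gram matrices of $k$ observations, with the diagonals set to zero, and let a dot denote summation over an index. The U-statistic of HSIC is (Song et al.\ (2012))
\[
U_k=\frac1{k(k-3)}\bigg(\sum_{i,j}K_{ij}L_{ij}+\frac{K_{\cdot\cdot}L_{\cdot\cdot}}{(k-1)(k-2)}-\frac2{k-2}\sum_iK_{i\cdot}L_{i\cdot}\bigg).
\]
Once these sums are stored, the value $U_k^{(-i)}$ obtained by deleting observation $i$ costs $O(k)$ operations, and $4U_{k,i}=kU_k-(k-4)U_k^{(-i)}$ for $k>4$. So all the $U_{k,i}$ are obtained in $O(k^2)$ operations. It remains to use (\ref{dD}) and $\sum_{\eta\in\mathcal G}k_\eta^2=O(n^2)$. \hfill$\square$

\subsection{Proof of Theorem \ref{lower}}

\noindent(i) We use a change of measure in the spirit of Brown and Low (1996). Fix $t\in[0,1/4]$, and let $s_0>0$ satisfy $\PP_{P_t}(S\le s_0)\ge1/2$. The event $\mathcal C=\{S\le s_0,\ T-\bH(P_t)\le2S\}$ has probability at least $1/2-\Phi(-2)-\delta\ge1/3$ under $P_t$.

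Put $x=\frac14\sqrt{\log(1/\delta)}$ and $t'=t+x/\sqrt n$. Then $x\ge1/4$, $t'\le1/2$ and $e^{-2x^2}=\delta^{1/8}\ge18\delta$. Moreover,
\[
\int\Big(\frac{dP_t}{dP_{t'}}\Big)^2dP_{t'}=1+\frac{x^2}n\int\frac{f^2g^2}{1+t'fg}\,dP_0\le1+\frac{2x^2}n .
\]
The law of the randomization does not depend on $t$, so the Cauchy-Schwarz inequality gives $\PP_{P_{t'}}(\mathcal C)\ge e^{-2x^2}/9$.

Let $b=\bH(P_{t'})-\bH(P_t)=\rho x(2t/\sqrt n+x/n)$. On $\mathcal C$ we have $(T-\bH(P_{t'}))/S\le2-b/s_0$. The assumption at $P_{t'}$ therefore yields
\[
\Phi(2-b/s_0)\ge e^{-2x^2}/9-\delta\ge e^{-2x^2}/18 .
\]
As $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$, we get $b/s_0\le2+\sqrt{4x^2+2\log18}\le22x$. By (\ref{sig}), $\sigma(P_t)\le4t$, and so
\[
s_0\ge\frac\rho{22}\Big(\frac{2t}{\sqrt n}+\frac xn\Big)\ge\frac\rho{88}\Big(\frac{\sigma(P_t)}{\sqrt n}+\frac{\sqrt{\log(1/\delta)}}n\Big).
\]
The threshold in the statement is smaller than this, which proves (i).

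\medskip
\noindent(ii) We may suppose that $\sigma=\sigma(P)>0$. Since $\psi$ is bounded and centered, $dQ_n=(1+\psi/(\sigma\sqrt n))\,dP$ is a probability measure for large $n$. Expanding the product measure gives $\bH(Q_n)=\bH(P)+\sigma/\sqrt n+O(1/n)$. Under $P$, the log-likelihood ratio of the sample converges in distribution to $\mathcal N(-1/2,1)$. So the two sequences of sample laws are contiguous. By the Neyman-Pearson lemma and Le Cam's third lemma, tests of $P$ against $Q_n$ whose size tends to $1/2$ have asymptotic power at most $\Phi(1)$.

The test that rejects when $T_n>\bH(P)$ has size tending to $1/2$. By contiguity, $\PP_{Q_n}(\sqrt nS_n\le s_0)\to1$, so its power is at least
\[
\PP_{Q_n}\bigg(\frac{T_n-\bH(Q_n)}{S_n}>-\frac{\sqrt n\,(\bH(Q_n)-\bH(P))}{s_0}\bigg)-o(1)\longrightarrow\Phi(\sigma/s_0).
\]
Hence $\sigma\le s_0$. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

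Bei, X., Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Brown, L.D., Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \textit{Ann. Statist.} 24, 2524--2535.

Chen, X., Kato, K. (2019). Randomized incomplete U-statistics in high dimensions. \textit{Ann. Statist.} 47, 3127--3156.

Daniels, H.E. (1954). Saddlepoint approximations in statistics. \textit{Ann. Math. Statist.} 25, 631--650.

Dobrushin, R.L. (1996). Estimates of semi-invariants for the Ising model at low temperatures. \textit{Amer. Math. Soc. Transl. Ser. 2}, 177, 59--81.

Gretton, A., Bousquet, O., Smola, A., Sch\"olkopf, B. (2005). Measuring statistical dependence with Hilbert-Schmidt norms. \textit{Algorithmic Learning Theory}, 63--77.

Heilmann, O.J., Lieb, E.H. (1972). Theory of monomer-dimer systems. \textit{Comm. Math. Phys.} 25, 190--232.

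Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} 58, 13--30.

Laumann, F., Liu, Z., Barahona, M. (2026). A martingale kernel independence test. arXiv:2605.22549.

Leung, D. (2024). Berry-Esseen theorems for the asymptotic normality of incomplete U-statistics with Bernoulli sampling. arXiv:2406.05394.

Lou, M., Bresler, G., Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Lou, M., Bresler, G., Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

Manfoumbi Djonguet, T.K., Mbina Mbina, A., Nkiet, G.M. (2022). Testing independence of functional variables by an Hilbert-Schmidt independence criterion estimator. arXiv preprint.

Miglioli, C., Awan, J. (2025). Incomplete U-statistics of equireplicate designs: Berry-Esseen bound and efficient construction. arXiv:2510.20755.

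Sen, P.K. (1960). On some convergence properties of U-statistics. \textit{Calcutta Statist. Assoc. Bull.} 10, 1--18.

Shekhar, S., Kim, I., Ramdas, A. (2023). A permutation-free kernel independence test. \textit{J. Mach. Learn. Res.} 24; arXiv:2212.09108.

Song, L., Smola, A., Gretton, A., Bedo, J., Borgwardt, K. (2012). Feature selection via dependence maximization. \textit{J. Mach. Learn. Res.} 13, 1393--1434.

Sturma, N., Drton, M., Leung, D. (2024). Testing many constraints in possibly irregular models using incomplete U-statistics. \textit{J. R. Stat. Soc. Ser. B} 86.

van der Vaart, A.W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.

Zhang, Q., Filippi, S., Gretton, A., Sejdinovic, D. (2018). Large-scale kernel methods for independence testing. \textit{Stat. Comput.} 28, 113--130.

\endgroup
\end{document}
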